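# Eigenvector overlaps for intersecting time periods: optimal local law and Gaussian statistics of individual overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riabov, Tikhonov and Bouchaud computed the spectrally averaged overlap between the eigenvectors of two large sample covariance matrices built from intersecting time periods. We prove their formula in the bulk, down to the optimal spectral scale and with the optimal relative error. The result is uniform in the size of the intersection and holds for all data with concentrated quadratic forms. For Gaussian data we also remove the averaging. As soon as the periods differ by $N^\varepsilon$ observations, the overlap of any two individual bulk eigenvectors is asymptotically Gaussian, with variance given by that formula.

## I. Introduction

When a covariance matrix of size $N$ is estimated from a comparable number of observations, its eigenvectors change from one period to the next even if the population does not. A test of stationarity therefore needs the size of the overlaps $\langle \mathbf u_i,\tilde{\mathbf u}_j\rangle$ produced by sampling noise alone. This question was raised in [1] and answered for disjoint periods in [2]. In Ref. [3], Riabov, Tikhonov and Bouchaud treated intersecting periods and Gaussian data. They found a deterministic approximation $\psi_{\rm d}$ of the normalized trace $\psi$ of a product of two resolvents, and deduced an overlap profile $\Phi$.

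Three points were left open. First, the approximation $\psi\approx\psi_{\rm d}$ rests on a two-resolvent local law which [3] describes as attainable but does not prove for this model. Second, a sliding window typically changes by $K\ll N$ observations, and the formula becomes singular in that regime. Third, $\psi$ averages over many eigenvectors, so it does not determine even the mean square of one overlap.

We settle these points in the bulk. Theorem 1 gives the local law with relative error $1/(N\eta)$, for every $K\ge0$ and for non-Gaussian data. This precision persists in the far tails of the profile. Theorem 2 shows, for Gaussian data and $K\geq N^\varepsilon$, that $\sqrt{N/\Phi}\,\langle \mathbf u_i,\tilde{\mathbf u}_j\rangle$ is asymptotically standard normal for each pair of bulk indices, and that neighbouring overlaps are asymptotically independent. We also confirm the expectation of [3] that two moments suffice for the global formula.

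At a fixed distance from the spectrum, products of resolvents of overlapping samples appear in work on bagging and cross-validation [4,5]. Averaged overlaps with submatrices were computed in [6]. Two-resolvent local laws for a single sample covariance matrix are proved in [7,8]. For two different matrices, the closest local results are the two-resolvent laws and overlap upper bounds for deformations and minors of a Wigner matrix [9,10]. Single-resolvent laws under quadratic-form concentration are known [11,12], and [13] obtains one from a resampling martingale.

Our first proof adds the observations one at a time, as Marčenko and Pastur did [14]. It is a discrete version of the method of characteristics [15,9], and needs neither a linearization nor a comparison with Gaussian data. Our second proof makes quantitative the local rotational invariance postulated in the physics literature [16]. It does not use the eigenvector moment flow, through which Gaussian eigenvector statistics are usually obtained [17,18].

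## II. Model

Let $B,Y,\tilde Y$ be real matrices with $N$ rows and $T_B,T,\tilde T$ columns, and set
$$W=BB^\top+YY^\top,\qquad \tilde W=BB^\top+\tilde Y\tilde Y^\top. \tag{1}$$
We write $n=T_B+T$, $\alpha=n/N$, $\kappa=T/N$ and $\theta=T_B/N$. A tilde always marks the corresponding object for $\tilde W$. The matrices of [3] are $W/\alpha$ and $\tilde W/\tilde\alpha$, which have the same eigenvectors. The number of unshared observations is
$$K=T+\tilde T .$$
The correlation parameter $t$ of [3] satisfies $1-t\asymp K/N$.

Let $\tau=N^{-1}\operatorname{Tr}$. We denote the operator, Hilbert–Schmidt and trace norms by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Fix small $\delta,\varepsilon>0$ and assume $\delta\le\alpha,\tilde\alpha\le\delta^{-1}$. All columns $\mathbf y$ are independent, with $\mathbb E\,\mathbf y\mathbf y^\top=C/N$ and $\delta\le C\le\delta^{-1}$. They satisfy
$$\big\|\mathbf y^\top A\mathbf y-\tau[CA]\big\|_{L^p}\le c_{p,\xi}\,N^{-1+\xi}\|A\|_2 \tag{2}$$
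for all $p\geq1$, $\xi>0$ and deterministic $A$. This holds for $\mathbf y=N^{-1/2}C^{1/2}\mathbf x$ when $\mathbf x$ has independent standardized entries with bounded moments of all orders. Independence of the coordinates is not required.

We write $X\prec a$, or $X=O_\prec(a)$, if $\mathbb P(|X|>N^\xi a)\le N^{-D}$ for all $\xi,D>0$ and large $N$. The relations $\lesssim$ and $\asymp$ hold up to constants. All estimates are uniform in $C,T,\tilde T,T_B$.

The resolvent $G=(W-z)^{-1}$ is approximated by
$$M=(\alpha bC-z)^{-1},\qquad b=\frac1{1+g},\qquad g=\tau[CM]. \tag{3}$$
We use the following standard facts [14,19]. For $\operatorname{Im}z>0$, Eq. (3) has a unique solution with $\operatorname{Im}(z/b)>0$. It is analytic, has $\operatorname{Im}b<0$, and extends continuously to $\mathbb R\setminus\{0\}$. The function $\tau[M]$ is the Stieltjes transform of a probability measure on $[0,\|C\|(1+\sqrt\alpha)^2]$, with density $\rho$ on $(0,\infty)$. We set $b(\bar z)=\overline{b(z)}$ and define the bulk
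$$\mathbf B=\{E\in[\delta,\delta^{-1}]:\rho(E)\ge\delta\}.$$

Objects with a tilde are evaluated at $\tilde z$. With $P_k=\tau[C^kM\tilde M]$, put
$$\psi=\tau[G\tilde G],\qquad \psi_{\rm d}=P_0+\frac{\theta b\tilde bP_1^2}{\beta},\qquad \beta=1-\theta b\tilde bP_2 . \tag{4}$$
This is Eq. (25) of [3] in our normalization. (A large-$z$ expansion shows that the right-hand sides of Eqs. (26) and (27) there need the opposite sign, which affects the denominator in Eq. (28) there.)

For $z,\tilde z$ in the upper half-plane, the overlaps are encoded in
$$\Xi=\tau[\operatorname{Im}G\operatorname{Im}\tilde G],\qquad \Xi_{\rm d}=\tfrac12\operatorname{Re}\big[\psi_{\rm d}(z,\bar{\tilde z})-\psi_{\rm d}(z,\tilde z)\big].$$
For $K\geq1$ the predicted profile is
$$\Phi(E,\tilde E)=\frac{\Xi_{\rm d}(E+i0,\tilde E+i0)}{\pi^2\rho(E)\tilde\rho(\tilde E)}. \tag{5}$$

Throughout, $E=\operatorname{Re}z$, $\eta=|\operatorname{Im}z|$ and $\eta_*=\min(\eta,\tilde\eta)$. Our control parameters are
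$$\Gamma=\frac KN+\eta+\tilde\eta,\qquad \gamma=\Gamma+|E-\tilde E|,\qquad F=\frac{\Gamma}{\gamma^2}.$$
The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_N$, with orthonormal eigenvectors $\mathbf u_i$.

## III. Column Flow and Extended Local Laws

**Theorem 1.** *Let $|E|\le\delta^{-1}$ and $N^{-1+\varepsilon}\le\eta\le\delta^{-1}$, with $E\in\mathbf B$ or $\eta\ge\delta$. Assume the analogous conditions on $\tilde z$. Then, simultaneously for all such $z,\tilde z$,*
$$\boxed{\ |\psi-\psi_{\rm d}|\prec\frac1{N\eta_*\,\gamma},\qquad |\Xi-\Xi_{\rm d}|\prec\frac{F}{N\eta_*}\ } \tag{6}$$
*and*
$$\big\|(\operatorname{Im}G)^{1/2}(\operatorname{Im}\tilde G)^{1/2}\big\|^2\prec F/\eta_* . \tag{7}$$
*The bound on $\psi$ holds for all signs of the imaginary parts. The other two are for the upper half-plane.*

Section IV shows that $\Xi_{\rm d}\asymp F$ near the bulk, so the relative error is $1/(N\eta_*)$. For $K=0$ we have $\psi=\tau[G-\tilde G]/(z-\tilde z)$, and (6) matches the optimal precision of the single-resolvent law. Taking $\eta=\tilde\eta=N^{-1+\varepsilon}$ in (7), with $\varepsilon$ arbitrarily small, gives for bulk eigenvalues
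$$|\langle\mathbf u_i,\tilde{\mathbf u}_j\rangle|^2\prec\frac{K+1}{(K+1)^2+N^2(\lambda_i-\tilde\lambda_j)^2}. \tag{8}$$

We reduce Theorem 1 to three lemmas, proved in the Supplementary Material (SM).

Fix a small $c_0=c_0(\delta)$. Call $z$ a *bulk point* if $\operatorname{dist}(E,\mathbf B)\le2c_0$ and $\eta\le2c_0$. Call $z$ *admissible* if $\eta\ge N^{-1+\varepsilon}$, $|z|\le N^4$, and either $z$ is a bulk point or $\eta\ge c_0/2$. By Step 1 of the SM, admissible points satisfy $|b|,|g|\lesssim1$ and $\eta+|\operatorname{Im}b|\gtrsim1$.

List the columns of $(B,Y)$ as $\mathbf y_1,\dots,\mathbf y_n$, shared columns first, and define
$$G_s=\Big(\sum_{l\le s}\mathbf y_l\mathbf y_l^\top+\frac{n-s}N\,bC-z\Big)^{-1},\qquad \eta_s=\eta+\frac{n-s}N .$$
These complex symmetric matrices interpolate between $G_0=M$ and $G_n=G$. For admissible $z$ in the upper half-plane, $-\operatorname{Im}G_s^{-1}\asymp\eta_s$. Hence
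$$\|G_s\|\lesssim\eta_s^{-1},\qquad \operatorname{Im}G_s\asymp\eta_sG_sG_s^*\asymp\eta_sG_s^*G_s \tag{9}$$
in the sense of quadratic forms.

Let $R=G_{T_B}$ and $\eta_R=\eta+\kappa$, so that $\Gamma=\eta_R+\tilde\eta_R$. Both $R$ and $\tilde R$ depend only on $B$. In the following lemmas $z,\tilde z$ are admissible.

**Lemma 1 (one resolvent).** *For deterministic $A$ and all $s$, we have $|\tau[A(G_s-M)]|\prec\|A\|/(N\eta_s)$.*

**Lemma 2 (shared columns).** *The differences*
$$D_0=\tau[R\tilde R]-\psi_{\rm d},\qquad D_1=\tau[RC\tilde R]-\frac{P_1}\beta,\qquad D_2=\tau[RC\tilde RC]-\frac{P_2}\beta$$
*satisfy $|D_k|\prec(N\eta_R\tilde\eta_R)^{-1}$.*

**Lemma 3 (unshared columns).** *Let $\operatorname{Im}z>0$, and let $\Pi\ge0$ be a real symmetric matrix depending only on $(B,\tilde Y)$. Suppose that $\tau[\Pi\operatorname{Im}R]\prec F$ and $\|\Pi^{1/2}(\operatorname{Im}R)\Pi^{1/2}\|\prec F/\eta_*$. Then*
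$$|\tau[\Pi(G-R)]|\prec\frac F{N\eta_*},\qquad \|\Pi^{1/2}(\operatorname{Im}G)\Pi^{1/2}\|\prec\frac F{\eta_*}.$$

*Proof of Theorem 1.* We first prove (7) and the bound on $\Xi$ for all admissible parameters. A grid argument then makes these bounds simultaneous.

The decay in $|E-\tilde E|$ comes from the identity
$$R-\tilde R=R\,(z-\tilde z+\varsigma C)\,\tilde R,\qquad \varsigma=\tilde\kappa\tilde b-\kappa b=O(\Gamma). \tag{10}$$
Its deterministic analogue is $M-\tilde M=M\tilde M\,[z-\tilde z+\varsigma C+\theta b\tilde b(g-\tilde g)C]$. Taking traces against $C$ and $1$ gives
$$g-\tilde g=\frac{(z-\tilde z)P_1+\varsigma P_2}{\beta},\qquad \tau[M-\tilde M]=(z-\tilde z)\psi_{\rm d}+\frac{\varsigma P_1}{\beta}. \tag{11}$$
Let $\mathsf e_k=\tau[C^k(R-M)]$. Subtracting (11) from the traces of (10), we get $(z-\tilde z)D_k+\varsigma D_{k+1}=\mathsf e_k-\tilde{\mathsf e}_k$ for $k=0,1$.

Note that $\eta_R\tilde\eta_R\gtrsim\eta_*\Gamma$. If $|E-\tilde E|\le\Gamma$, Lemma 2 therefore gives $|D_0|\prec F/(N\eta_*)$. Otherwise Lemmas 1 and 2 give
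$$D_0=\frac{\mathsf e_0-\tilde{\mathsf e}_0}{z-\tilde z}-\frac{\varsigma(\mathsf e_1-\tilde{\mathsf e}_1-\varsigma D_2)}{(z-\tilde z)^2}=\frac{\mathsf e_0-\tilde{\mathsf e}_0}{E-\tilde E}+O_\prec\Big(\frac F{N\eta_*}\Big).$$
The real part of the leading term is unchanged when $\tilde z$ is conjugated. It thus cancels in the combination defining $\Xi_{\rm d}$, and in both cases
$$\tau[\operatorname{Im}R\operatorname{Im}\tilde R]=\Xi_{\rm d}+O_\prec\big(F/(N\eta_*)\big). \tag{12}$$

Since $\min(\|R\|,\|\tilde R\|)\lesssim1/\Gamma$, Eq. (10) also gives $\gamma\|R\tilde R\|_\bullet\lesssim\|R\|_\bullet+\|\tilde R\|_\bullet$ in both the operator and Hilbert–Schmidt norms. By (9) and Lemma 1, $\|R\|_2^2\prec N/\eta_R$. Using (9) again,
$$\tau[\operatorname{Im}R\operatorname{Im}\tilde R]\prec F,\qquad \|(\operatorname{Im}R)^{1/2}(\operatorname{Im}\tilde R)^{1/2}\|^2\lesssim F/\eta_* .$$
Apply Lemma 3 first to $\tilde G$ with $\Pi=\operatorname{Im}R$, and then to $G$ with $\Pi=\operatorname{Im}\tilde G$. Together with (12), this proves (7) and the bound on $\Xi$.

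It remains to bound $D=\psi-\psi_{\rm d}$. The function
$$\Xi-\Xi_{\rm d}=\tfrac14\big[D(z,\bar{\tilde z})+D(\bar z,\tilde z)-D(z,\tilde z)-D(\bar z,\bar{\tilde z})\big]$$
is harmonic in each variable, and each mixed Wirtinger derivative selects one of its four terms. For $\eta\le y\le N^3$, the disc of radius $y/2$ around $E+iy$ is admissible after halving $\varepsilon$. The gradient estimate for harmonic functions and $F\le1/\gamma$ give
$$|\partial_z\partial_{\tilde z}D(E\pm iy,\tilde E\pm i\tilde y)|\prec(N\eta_*\gamma\,y\tilde y)^{-1}.$$
Integrate in $y$ and $\tilde y$ up to $N^3$. This costs logarithmic factors, and the boundary terms are $O(N^{-2})$. ∎

## IV. The Deterministic Overlap

To turn (6) into a relative estimate we need a lower bound on $\Xi_{\rm d}$. It follows from a positive integral representation. Set
$$\zeta=\frac z{\alpha b},\qquad h=\tau\Big[\frac C{C-\zeta}\Big]=\alpha(1-b),\qquad \omega=\frac\theta{\alpha\tilde\alpha},\qquad w=\zeta(1-\omega h)=\frac{\tilde\kappa}{\tilde\alpha}\zeta+\omega z .$$
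Let $p_k=\tau[C^k(C-\zeta)^{-1}(C-\tilde\zeta)^{-1}]$. Then $z\tilde zP_k=\zeta\tilde\zeta p_k$ and $\theta b\tilde bP_k=\omega p_k$. Partial fractions give
$$\zeta p_1=p_2-\tilde h,\quad \tilde\zeta p_1=p_2-h,\quad \zeta\tilde\zeta p_0=1+p_2-h-\tilde h,\quad (\zeta-\tilde\zeta)p_2=\zeta h-\tilde\zeta\tilde h .$$
Substituting in (4),
$$\beta=\frac{w-\tilde w}{\zeta-\tilde\zeta},\qquad z\tilde z\,\psi_{\rm d}=1+\frac{p_2-h-\tilde h+\omega h\tilde h}{1-\omega p_2}=1+\frac{\tilde wh-w\tilde h}{w-\tilde w}. \tag{13}$$

Let $\mu$ be the Marčenko–Pastur law of a normalized sample covariance matrix with population $C$ and dimension-to-sample ratio $\omega$. For $\omega=0$, let $\mu$ be the spectral law of $C$. The relation $w=\zeta(1-\omega h)$, with $w$ and $\zeta$ in the same half-plane, is the defining equation of $\mu$. Hence $\int(x-w)^{-1}\mu(dx)=(h-1)/w$, and (13) becomes
$$\psi_{\rm d}=\int\varphi\,\tilde\varphi\,d\mu,\qquad \Xi_{\rm d}=\int\operatorname{Im}\varphi\,\operatorname{Im}\tilde\varphi\,d\mu,\qquad \varphi(x)=\frac{w}{z(x-w)}. \tag{14}$$

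**Lemma 4.** *For bulk points $z,\tilde z$ in the closed upper half-plane with $\Gamma>0$, we have $\Xi_{\rm d}\asymp F$ and $|\nabla\Xi_{\rm d}|\lesssim\gamma^{-2}$. In particular,*
$$\Phi(E,\tilde E)\asymp\frac{K/N}{(K/N)^2+(E-\tilde E)^2}.$$

*Proof.* Step 1 of the SM gives $|b|,|\operatorname{Im}b|,\operatorname{Im}g,|\zeta|,\operatorname{Im}\zeta\asymp1$ and $|\beta|\gtrsim\Gamma$. Moreover $\omega+\kappa\gtrsim1$ and $\omega+\tilde\kappa\gtrsim1$. It follows that $\operatorname{Im}w\asymp\tilde\kappa+\eta$ and $|w-\bar{\tilde w}|\asymp\gamma$.

Eq. (13) gives $|\beta|\gtrsim\omega|E-\tilde E|-O(K/N)$. Hence $|\beta|\gtrsim\gamma$ for both signs of $\operatorname{Im}\tilde z$. Since $b$ and $M$ are Lipschitz, this proves the gradient bound and continuity up to the real axis. We may now assume $\eta,\tilde\eta>0$.

Put $r=w/z=(\tilde\alpha+\tilde\kappa g)/(\alpha\tilde\alpha)$, so that $|r|\asymp1$ and $\operatorname{Im}r\asymp\tilde\kappa$. We have $|x-w|^2\operatorname{Im}\varphi=x\operatorname{Im}r+\eta|r|^2$. On the bounded support of $\mu$, this gives
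$$\frac{x\operatorname{Im}w}{|x-w|^2}\lesssim\operatorname{Im}\varphi(x)\lesssim\frac{\operatorname{Im}w}{|x-w|^2}. \tag{15}$$
The right-hand side has bounded $\mu$-integral. For each $x$, one of $|x-w|$ and $|x-\tilde w|$ is $\gtrsim\gamma$. Thus $\Xi_{\rm d}\lesssim F$.

For the lower bound, the measure $x\operatorname{Im}\tilde\varphi\,d\mu$ has mass
$$\operatorname{Im}(\tilde r\tilde h)=\big(\theta|\operatorname{Im}\tilde b|+\kappa\operatorname{Im}\tilde g\big)/\alpha\asymp1 .$$
The Stieltjes transform of $\mu$ at $\tilde w+iy$ is bounded uniformly in $y>0$. Indeed, it is $O(1/\kappa)$ trivially, and $O(1+\omega^{-1/2})$ by the bound $|h|\le\sqrt\alpha$ of Step 1, applied with $1/\omega$ in place of $\alpha$. Consequently
$$\int_{|x-\tilde w|\ge y}|x-\tilde w|^{-2}\,d\mu\le4\int|x-\tilde w-iy|^{-2}\,d\mu\lesssim1/y .$$
So half of the mass lies in $|x-\tilde w|\lesssim\operatorname{Im}\tilde w$, where $|x-w|\lesssim\gamma$. Eqs. (14) and (15) now give $\Xi_{\rm d}\gtrsim\operatorname{Im}w/\gamma^2$. Adding the symmetric bound finishes the proof. ∎

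## V. Individual Overlaps

Define the classical locations $E_i$ by $\int_{E_i}^\infty\rho=i/N$. Give all eigenvectors independent uniform signs.

**Theorem 2.** *Let the columns be centered Gaussian and let $K\ge N^\varepsilon$. Let $E_i\in\mathbf B$, $\tilde E_j\in\tilde{\mathbf B}$ and $\Phi=\Phi(E_i,\tilde E_j)$. Fix $m$, and let $\mathcal Z$ be an $m\times m$ array of independent standard normal variables. For every fixed polynomial or bounded Lipschitz function $f$,*
$$\mathbb E f\Big(\big(\sqrt{N/\Phi}\,\langle\mathbf u_{i+a},\tilde{\mathbf u}_{j+k}\rangle\big)_{0\le a,k<m}\Big)=\mathbb Ef(\mathcal Z)+O(K^{-1/21}).$$
*In particular, uniformly over all such pairs $(i,j)$,*
$$\boxed{\ N\,\mathbb E|\langle\mathbf u_i,\tilde{\mathbf u}_j\rangle|^2=\Phi(E_i,\tilde E_j)\,\big(1+O(K^{-1/21})\big).\ } \tag{16}$$

Some growth of $K$ is necessary. If $K\geq1$ stays bounded and $|E_i-\tilde E_j|\lesssim1/N$, then $\Phi\asymp N$ by Lemma 4. The rescaled overlap is then bounded and cannot become Gaussian.

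For the proof, let $L=\lfloor K^{1/10}\rfloor$, $I=\{i,\dots,i+L-1\}$ and $\tilde I=\{j,\dots,j+L-1\}$. Define the $L\times L$ block
$$Q=\sqrt{N/\Phi}\,\big(\langle\mathbf u_a,\tilde{\mathbf u}_k\rangle\big)_{a\in I,\,k\in\tilde I}.$$
The SM proves the following two facts.

**Lemma 5 (size of the block).** *We have $|Q_{ak}|\prec1$, $\|Q\|^2\prec L$, and $\|Q\|_2^2=L^2(1+O_\prec(L^{-1/2}))$.*

**Lemma 6 (approximate invariance).** *Let $f$ be bounded by $1$ and $1$-Lipschitz for $\|\cdot\|_2$. Uniformly in $f$ and in orthogonal $L\times L$ matrices $O$, we have $|\mathbb Ef(Q)-\mathbb Ef(O^\top Q)|\prec1/L$.*

Lemma 6 has a simple mechanism. The eigenvalues indexed by $I$ are nearly equal, so a very small change of the data rotates their eigenvectors by $O$. This change almost preserves the law of the data. By (8), it hardly moves the eigenvectors of $\tilde W$.

*Proof of Theorem 2.* Apply Lemma 6 and its version with $W$ and $\tilde W$ exchanged. At a cost $O_\prec(1/L)$, we may replace $Q$ by $O^\top Q\tilde O$, with $O,\tilde O$ independent Haar matrices.

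The first $m$ columns of $O$ can be written as
$$\mathbf g(\mathbf g^\top\mathbf g)^{-1/2}=L^{-1/2}\mathbf g\,\big(1+O_\prec(L^{-1/2})\big),$$
where $\mathbf g$ is an $L\times m$ standard Gaussian matrix. The same holds for $\tilde O$. Given $Q$ and $\tilde{\mathbf g}$, the matrix $L^{-1}\mathbf g^\top Q\tilde{\mathbf g}$ has independent centered Gaussian rows. By Lemma 5, their covariance is
$$L^{-2}\tilde{\mathbf g}^\top Q^\top Q\tilde{\mathbf g}=L^{-2}\|Q\|_2^2+O_\prec\big(L^{-2}\|Q\|\|Q\|_2\big)=1+O_\prec(L^{-1/2}).$$
The $m\times m$ corner of $O^\top Q\tilde O$ can therefore be coupled to $\mathcal Z$ with error $O_\prec(L^{-1/2})$. Since $K\ge N^\varepsilon$, this proves the claim for bounded Lipschitz $f$.

For polynomials, cut off at $N^\xi$ with $\xi$ small. This is allowed because $|Q_{ak}|\prec1$, and $|Q_{ak}|\lesssim N$ deterministically. ∎

## VI. Applications & Conclusion

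**Sliding windows.** In Theorem 2, take $T=\tilde T$, $K=o(N)$ and $|i-j|\lesssim K$. Then
$$\mathbb E|\langle\mathbf u_i,\tilde{\mathbf u}_j\rangle|^2=\frac{1+o(1)}{\pi}\,\frac{\sigma_i}{(i-j)^2+\sigma_i^2},\qquad \sigma_i=\frac K\pi\sin^2\!\big(\arg b(E_i+i0)\big). \tag{17}$$
Each eigenvector thus spreads over a number of order $K$ of the new ones, with a Lorentzian variance profile.

To derive (17), take $z=E_i+i0$ and $\tilde z=E_j-i0$. Up to relative errors $O(K/N)$, we have
$$g-\tilde g=2i\operatorname{Im}g,\quad \varsigma=i|\operatorname{Im}b|K/N,\quad \alpha|\operatorname{Im}b|P_1=\pi\rho,\quad \alpha|\operatorname{Im}b|P_2=\operatorname{Im}g .$$
Also $|\operatorname{Im}b|=|b|^2\operatorname{Im}g$. Solving the first identity in (11) for $\beta$ gives
$$\psi_{\rm d}=\frac{2\pi i\rho}{E_i-E_j+i\sigma_i/(N\rho)}+O(1).$$
With both parameters in the upper half-plane, $\psi_{\rm d}=O(1)$ by (S3). Inserting these expressions in (5) and (16) gives (17).

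**Two moments suffice globally.** Let $\mathbf y=N^{-1/2}C^{1/2}\mathbf x$, with i.i.d. entries of a fixed law with mean $0$ and variance $1$. Then $\psi-\psi_{\rm d}\to0$ in probability for fixed nonreal $z,\tilde z$. Indeed, replace each entry by a bounded standardized function of it at $L^2$ distance at most $\xi$. By Cauchy–Schwarz, $W$ and $\tilde W$ change by $O(\xi N)$ in expected trace norm, so $\psi$ changes by $O(\xi)$ in $L^1$. Apply Theorem 1 to the bounded entries and let $\xi\to0$.

The formula of [3] therefore describes each bulk overlap, from disjoint periods to periods that nearly coincide. We have not treated the spectral edges, outliers of $C$ that grow with $N$, or rank correlation matrices. Theorem 2 is proved only for Gaussian data, and its rate is not optimized. Gaussianity enters only through Lemma 6.

## Supplementary Material

### Step 1. Bounding the self-consistent resolvent

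Let $\operatorname{Im}z>0$. We have $\operatorname{Im}M=(\eta+\alpha|\operatorname{Im}b|C)|M|^2$ and $|\operatorname{Im}b|=|b|^2\operatorname{Im}g$. Therefore
$$\alpha|b|^2\tau[C^2|M|^2]=1-\nu,\qquad \nu=\frac{\eta\,\tau[C|M|^2]}{\operatorname{Im}g}. \tag{S1}$$
Cauchy–Schwarz gives $|h|=\alpha|bg|\le\sqrt\alpha$. Hence $|b|=|1-bg|\lesssim1$, and so $\nu\gtrsim\min(1,\eta)$.

Put $p=|b\tilde bP_2|$. By (S1), $2p\le(1-\nu)/\alpha+(1-\tilde\nu)/\tilde\alpha$. For $s\le T_B$ this yields
$$\beta_s^0:=1-\frac{sp}N\gtrsim\min(1,\eta_s+\tilde\eta_s). \tag{S2}$$
In particular $|\beta|\gtrsim\min(1,\Gamma)$.

The normal matrix $bCM$ has normalized trace $1-b$. Thus (S1) also gives
$$\operatorname{Re}\big(1-\alpha b^2\tau[C^2M^2]\big)\ge2\alpha\,\tau\big[(\operatorname{Im}(bCM))^2\big]\ge2\alpha(\operatorname{Im}b)^2. \tag{S3}$$
Differentiating (3), we find $b'=-b^2\tau[CM^2]/(1-\alpha b^2\tau[C^2M^2])$. Hence $|b'|\lesssim|\operatorname{Im}b|^{-4}$.

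The identity $\alpha b=\alpha-1-z\tau[M]$ shows that $|\operatorname{Im}b(E)|=\pi E\rho(E)/\alpha\gtrsim1$ on $\mathbf B$. By continuity, for small $c_0$ we have $|\operatorname{Im}b|\asymp1$ at all bulk points, and $b$ and $M$ are Lipschitz there. At these points $|b|$, $\operatorname{Im}g$, $|M|$, $|\zeta|$ and $|C-\zeta|$ are all of order one. So is $\operatorname{Im}\zeta$, since $\alpha|\operatorname{Im}b|=\operatorname{Im}h=\operatorname{Im}\zeta\;\tau[C|C-\zeta|^{-2}]$. At the other admissible points, $\|M\|\le1/\eta\lesssim1$.

### Step 2. Adding one column

Let $\mathbb E_s$ denote conditional expectation given the columns revealed so far. Write $X=O_s(a)$ if $(\mathbb E_s\|X\|^q)^{1/q}\le N^\xi a$ for all $q\geq1$, $\xi>0$ and large $N$. Such bounds multiply, by Hölder's inequality. Put $\epsilon_s=1/(N\eta_s)\le N^{-\varepsilon}$. Then $\sum_l\epsilon_l\lesssim\log N$, and $\sum_{l<s}\epsilon_l^q\lesssim\epsilon_s^{q-1}$ for $q>1$.

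We use the matrix Freedman inequality [20]. Consider a symmetric $N\times N$ martingale started at zero, with increments of norm at most $a$ and predictable quadratic variation of norm at most $v^2$. Its norm exceeds $x$ with probability at most $2N\exp(-x^2/(2v^2+2ax/3))$.

Truncating at $N^\xi a$ gives the following consequence. Suppose that $O(N)$ adapted increments, symmetric or scalar, satisfy $\Delta_s=O_s(a)$, $\|\mathbb E_s|\Delta_s|^2\|=O_s(v_s^2)$ and $\mathbb E_s\Delta_s=O_s(d_s)$, with deterministic $a,v_s,d_s$. Then
$$\Big\|\sum\Delta_s\Big\|\prec a+\Big(\sum v_s^2\Big)^{1/2}+\sum d_s. \tag{S4}$$
We apply (S4) to stopped processes, with a union bound over the final time.

We now drop the index $s$ on the right-hand sides. Set $\mathbf y=\mathbf y_{s+1}$ and $J=(1-bCG/N)^{-1}$. The Sherman–Morrison formula gives
$$G_{s+1}-G_s=-G\mathcal VG,\qquad \mathcal V=\hat b\,J\mathbf y\mathbf y^\top J^\top-\frac bNJC,\qquad \hat b=\frac1{1+\mathbf y^\top GJ\mathbf y}. \tag{S5}$$
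Let $e_s=\tau[C(G_s-M)]$ and suppose $|e_s|\le\sqrt{\epsilon_s}$. By (9),
$$\|G\|_2\lesssim N\sqrt\epsilon,\qquad \|J-1\|\lesssim\epsilon,\qquad \|J-1\|_2\lesssim\sqrt\epsilon .$$

By (2), $\chi:=\mathbf y^\top GJ\mathbf y-g$ is $O_s(\sqrt\epsilon)$, and its conditional mean is $e+O(\epsilon)$. We have $\hat b=b/(1+b\chi)$. On the negligible event $|b\chi|>1/2$ we use $|\hat b|=|1-\mathbf y^\top G_{s+1}\mathbf y|\lesssim1+N|\mathbf y|^2$. Thus $\hat b=O_s(1)$. The identity $\hat b=b-b^2\chi+b^2\hat b\chi^2$ then gives
$$\hat b=b+O_s(\sqrt\epsilon),\qquad \mathbb E_s\hat b=b-b^2e+O_s(\epsilon). \tag{S6}$$

For a matrix $A$ known at time $s$,
$$\operatorname{Tr}[A\mathcal V]=(\hat b-b)\tau[AC]+\hat b\chi_A+O_s(\epsilon\|A\|_1/N).$$
Here $\chi_A=O_s(\|A\|_2/N)$ is the centered part of $\mathbf y^\top J^\top AJ\mathbf y$. With $[A]_s=(\|A\|_2+\sqrt{\epsilon_s}\|A\|_1)/N$, we obtain
$$\operatorname{Tr}[A\mathcal V]=O_s([A]_s),\qquad \mathbb E_s\operatorname{Tr}[A\mathcal V]=-b^2e\,\tau[AC]+O_s(\sqrt\epsilon\,[A]_s). \tag{S7}$$

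### Step 3. One resolvent: proof of Lemma 1

By conjugation we may take $\operatorname{Im}z>0$. Stop the flow when $|e_s|>\sqrt{\epsilon_s}$. Before stopping, $[GAG]_s/N\lesssim\epsilon_s^{3/2}\|A\|$. Hence (S7) gives
$$e_{s+1}-e_s=a_se_s+\Delta_s,\qquad a_s=\frac{b^2}N\tau[GCGC],$$
with $\Delta_s=O_s(\epsilon_s^{3/2})$ and $\mathbb E_s\Delta_s=O_s(\epsilon_s^2)$. By (S4), up to and including the stopping time,
$$|e_s|\le\sum_{l<s}|a_l||e_l|+O_\prec(\epsilon_s).$$

Let $\ell_s=\delta\eta+(n-s)|\operatorname{Im}b|/N\asymp\eta_s$. Since $\operatorname{Im}G\ge\ell_sGCG^*$ and $|\tau[GCGC]|\le\tau[GCG^*C]$,
$$|a_s|\le\frac{|b|^2(\operatorname{Im}g+|e_s|)}{N\ell_s}=\frac{\ell_s-\ell_{s+1}}{\ell_s}+O(\epsilon_s^{3/2}).$$
Consequently $\prod_{l\le k<s}(1+|a_k|)\lesssim\ell_l/\ell_s\asymp\epsilon_s/\epsilon_l$. The discrete Gronwall inequality gives $|e_s|\prec\epsilon_s$. So the flow stops only with negligible probability.

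From now on every flow is also stopped when $|e_s|>N^{\xi'}\epsilon_s$, with $\xi'$ arbitrarily small. The factors $N^{\xi'}$ are absorbed in $\prec$. The terms containing $e$ in (S6) and (S7) then belong to the errors.

For $\|A\|\le1$, the increments of $\tau[AG_s]$ are now $O_s(\epsilon_s^{3/2})$, with conditional means $O_s(\epsilon_s^2)$. Eq. (S4) proves the lemma. ∎

### Step 4. Shared columns: proof of Lemma 2

For $s\le T_B$ put
$$\eta_s^+=\max(\eta_s,\tilde\eta_s),\qquad \epsilon_s^*=\max(\epsilon_s,\tilde\epsilon_s),\qquad \varpi_s=\frac1{N\eta_s\tilde\eta_s}=\frac{\epsilon_s^*}{\eta_s^+}.$$
Let $X_0,X_1,X_2$ be the three traces of Lemma 2, with $G_s,\tilde G_s$ in place of $R,\tilde R$. Let $x_0,x_1,x_2$ be their deterministic counterparts, with the explicit $\theta$ in (4) replaced by $s/N$. The differences $D_k(s)=X_k-x_k$ vanish at $s=0$.

Stop when some $|D_k(s)|$ exceeds $N^{\varepsilon/2}\varpi_s$. By (S2) and $|P_k|\lesssim(\eta_0\tilde\eta_0)^{-1}$, before stopping we have $|x_k|,|X_k|\lesssim1/\eta_s^+$ for $k=1,2$.

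Take $A,A'\in\{1,C\}$, and set $\mathcal L=GA\tilde G$ and $\mathcal L'=\tilde GA'G$. By (S5), the increment of $\operatorname{Tr}[GA\tilde GA']$ is
$$-\operatorname{Tr}[\mathcal LA'G\,\mathcal V]-\operatorname{Tr}[\mathcal L'A\tilde G\,\tilde{\mathcal V}]+\operatorname{Tr}[\mathcal V\mathcal L\tilde{\mathcal V}\mathcal L'].$$
We have $[\mathcal LA'G]_s\lesssim N\sqrt{\epsilon}\,\varpi$, and the symmetric bound holds for the second term. By (S7), the first two terms are $O_s(N\sqrt{\epsilon^*}\varpi)$, with conditional means $O_s(N\epsilon^*\varpi)$.

For the last term, use $\|\mathcal L\|_2,\|\mathcal L'\|_2\lesssim N\sqrt{\epsilon^*}/\eta^+$. Expanding $\mathcal V$ and $\tilde{\mathcal V}$, it equals
$$\hat b\,\hat{\tilde b}\,(\mathbf y^\top J^\top\mathcal L\tilde J\mathbf y)(\mathbf y^\top\tilde J^\top\mathcal L'J\mathbf y)+O_s\big(\epsilon^*/(\eta^+)^2\big).$$
The first quadratic form has conditional mean $\tau[C\mathcal L]+O(\epsilon^*/\eta^+)$ and fluctuation $O_s(\sqrt{\epsilon^*}/\eta^+)$. The second is analogous. Combining this with (S6), the increments of $(X_0,X_1,X_2)$ are
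$$\frac{b\tilde b}N\,\big(X_1^2,\ X_1X_2,\ X_2^2\big)+\Delta_s,\qquad \Delta_s=O_s(\sqrt{\epsilon_s^*}\,\varpi_s),\quad \mathbb E_s\Delta_s=O_s(\epsilon_s^*\varpi_s).$$

The $x_k$ satisfy the same recursion exactly, without $\Delta_s$, if one factor in each product is evaluated at $s+1$. Moving that factor to time $s$ costs $O(N^{-2}(\eta^+)^{-3})=O(\epsilon^*\varpi)$. By (S4), all the remainders up to time $s$ sum to $O_\prec(\varpi_s)$. Therefore
$$|D_2(s)|\le\sum_{l<s}a_l|D_2(l)|+O_\prec(\varpi_s),\qquad a_l=\frac{2p}{N\beta_l^0}+O(N^{\varepsilon/2}\epsilon_l\tilde\epsilon_l).$$
The second part of $a_l$ sums to $o(1)$, and $\sum a_l\lesssim\log N$. By (S2),
$$\prod_{l\le k<s}(1+a_k)\lesssim\Big(\frac{\beta_l^0}{\beta_s^0}\Big)^2\lesssim\Big(1+\frac{s-l}{N\eta_s^+}\Big)^2\le\frac{\varpi_s}{\varpi_l}.$$
Gronwall's inequality gives $|D_2(s)|\prec\varpi_s$.

Next, $X_1X_2-x_1x_2=D_1X_2+x_1D_2$. The second term contributes $O_\prec\big(\sum_{l<s}\varpi_l/(N\eta_l^+)\big)=O_\prec(\varpi_s)$. The same Gronwall argument thus gives $|D_1(s)|\prec\varpi_s$. Summing the increments of $D_0$ then gives $|D_0(s)|\prec\varpi_s$. Stopping therefore has negligible probability, and $s=T_B$ gives the lemma. ∎

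### Step 5. Unshared columns: proof of Lemma 3

Reveal $B$ and $\tilde Y$ first, and then the columns of $Y$. Fix a small $\xi\in(0,\varepsilon)$, and set $F_1=N^\xi F$ and $F_2=N^{2\xi}F$. Let $Z_s=\Pi^{1/2}(\operatorname{Im}G_s)\Pi^{1/2}$. Stop when $\tau[Z_s]>F_1$ or $\|Z_s\|>F_2/\eta_*$. Before stopping, (9) shows that $H=\Pi^{1/2}G_s$ satisfies
$$\|H\|_2^2\lesssim\frac{NF_1}{\eta_s},\qquad \|H\|^2\lesssim\frac{F_2}{\eta_*\eta_s}.$$

The increment of $\tau[\Pi G_s]$ is $-N^{-1}\operatorname{Tr}[H^\top H\mathcal V]$, and $[H^\top H]_s/N\lesssim\epsilon_s\sqrt{F_1F_2/(N\eta_*)}$. Eqs. (S7) and (S4) give
$$|\tau[\Pi(G_s-R)]|\prec\frac{\sqrt{F_1F_2}}{N\eta_*}. \tag{S8}$$

The increment of $Z_s$ is the real symmetric matrix $\Delta_s=-\operatorname{Im}(H\mathcal VH^\top)$. By (2), for every real unit vector $\mathbf v$,
$$|HJ\mathbf y|^2=O_s(F_1/\eta_s),\qquad |\mathbf v^\top HJ\mathbf y|^2=O_s(\epsilon_sF_2/\eta_*).$$
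The term $bHJCH^\top/N$ obeys both of these bounds in operator norm. Using also (S7) with $A=H^\top\mathbf v\mathbf v^\top H$, we get
$$\Delta_s=O_s\Big(\frac{F_1}{\eta_*}\Big),\qquad \mathbb E_s\Delta_s^2=O_s\Big(\frac{\epsilon_sF_1F_2}{\eta_s\eta_*}\Big),\qquad \mathbb E_s\Delta_s=O_s\Big(\frac{\epsilon_s^{3/2}F_2}{\eta_*}\Big).$$
Since $\sum\epsilon_s/\eta_s\lesssim1/\eta_*$, Eq. (S4) yields
$$\|Z_s-Z_{T_B}\|\prec\big(F_1+\sqrt{F_1F_2}+N^{-\varepsilon/2}F_2\big)/\eta_* . \tag{S9}$$

The hypotheses, (S8) and (S9) improve both stopping thresholds by a power of $N$. Stopping therefore has negligible probability. As $\xi$ is arbitrary, the lemma follows. ∎

### Step 6. Size of the overlap block: proof of Lemma 5

Let $\mathcal P_y(x)=y/(\pi(x^2+y^2))$. We first record a counting estimate. For $A\in\{1,C^{-1}\}$ and $\operatorname{dist}(E,\mathbf B)\le c_0$,
$$\sum_{\lambda_a>E}\langle\mathbf u_a,A\mathbf u_a\rangle=\frac N\pi\int_E^\infty\operatorname{Im}\tau[AM(x+i0)]\,dx+O_\prec(1). \tag{S10}$$
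To see this, note that $\tau[AG]$ and $\tau[AM]$ are Stieltjes transforms of positive measures of mass $\tau[A]$. Integrate the real part of their difference along $E+iy$, for $y\ge\eta=N^{-1+\xi}$. The range $y>N^3$ is negligible. By Lemma 1, the two integrals of $\arctan((x-E)/\eta)$ differ by $O_\prec(1/N)$.

This function differs from $\frac\pi2\operatorname{sgn}(x-E)$ by at most a constant times $\eta+\eta\sum_y\mathcal P_y(x-E)$, summed over dyadic $y\in[\eta,1]$. The latter has integral $O_\prec(\eta)$ against both measures, which proves (S10).

In particular, we have rigidity near the bulk: $|\lambda_a-E_a|\prec1/N$, and an interval of length $y$ centered there contains $O_\prec(1+Ny)$ eigenvalues.

Eq. (8) and Lemma 4 now give $|Q_{ak}|\prec1$. With $y=L/N$, rigidity gives $\sum_{a\in I}\mathbf u_a\mathbf u_a^\top\lesssim y\operatorname{Im}G(E_i+iy)$. Hence (7) gives $\|Q\|^2\prec L$.

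For the last claim, let $\mathcal I=[E_{i+L},E_i]$, define $\tilde{\mathcal I}$ likewise, and put $\eta=\sqrt L/N$. Take $x\in\mathcal I$, $\tilde x\in\tilde{\mathcal I}$ and $y,\tilde y\in[\eta,L/N]$. Theorem 1, with a smaller $\varepsilon$, and Lemma 4 give
$$\sum_{a,k}|\langle\mathbf u_a,\tilde{\mathbf u}_k\rangle|^2\,\mathcal P_y(\lambda_a-x)\,\mathcal P_{\tilde y}(\tilde\lambda_k-\tilde x)=N\rho(E_i)\tilde\rho(\tilde E_j)\,\Phi\,\big(1+O_\prec(L^{-1/2})\big). \tag{S11}$$
Let $\chi_a=\int_{\mathcal I}\mathcal P_\eta(\lambda_a-x)\,dx$. Integrating (S11) gives
$$\sum_{a,k}|\langle\mathbf u_a,\tilde{\mathbf u}_k\rangle|^2\chi_a\tilde\chi_k=\frac{L^2\Phi}N\big(1+O_\prec(L^{-1/2})\big).$$
By rigidity, with $y$ running over dyadic values in $[\eta,L/N]$,
$$|\chi_a-\mathbf 1_{a\in I}|\lesssim\eta\sum_{x\in\partial\mathcal I}\sum_y\mathcal P_y(\lambda_a-x),\qquad \chi_a+\mathbf 1_{a\in I}\lesssim\frac LN\mathcal P_{L/N}(\lambda_a-E_i).$$
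By (S11), replacing $\chi_a\tilde\chi_k$ by the product of the indicators costs $O_\prec(\eta L\Phi)$. This is a relative error $O_\prec(L^{-1/2})$. ∎

### Step 7. Excluding small gaps

From here on the data are Gaussian. Write the thin singular value decomposition as $(B,Y)=U\Lambda^{1/2}V^\top$, and put $\mathcal D=U^\top C^{-1}U$. Take as reference measure the product of Lebesgue measure for $\Lambda$ and the invariant measures for $U$ and $V$. The joint density is proportional to [21]
$$\prod_{a<a'}|\lambda_a-\lambda_{a'}|\ \prod_a\lambda_a^{(|n-N|-1)/2}\ \exp\Big(-\frac N2\operatorname{Tr}[\mathcal D\Lambda]\Big). \tag{S12}$$

Let $\mathfrak g=1/(NL^2)$. We claim that
$$\mathbb P\big(|\lambda_a-\lambda_{a'}|<\mathfrak g\text{ for some }a\in I,\ a'\ne a\big)\prec1/L. \tag{S13}$$
The same then holds for $\tilde W$ and $\tilde I$.

By rigidity, the eigenvalues indexed by $I$ lie in a deterministic window of length $O(L/N)$. Divide it into intervals of length $\ell=N^{-1-2\xi}$. Label the singular triples at random, and condition on everything except one eigenvalue $x$. Outside a negligible event, the other eigenvalues satisfy the counting bound of Step 6 with constant $N^\xi$.

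Fix one of the intervals, and consider the conditional density of $x$ on it. The eigenvalues within distance $1/N$ of the interval contribute the modulus of a polynomial $\mathsf p$ of degree $d\lesssim N^\xi$. The remaining factor has logarithmic derivative $O(N^{1+\xi}\log N)$, so it is constant up to a bounded ratio.

Markov's inequality $\sup|\mathsf p'|\le2d^2\ell^{-1}\sup|\mathsf p|$ implies $\sup|\mathsf p|\lesssim(d+1)^2\ell^{-1}\int|\mathsf p|$. Given that $x$ lies in the interval, it is therefore within $\mathfrak g$ of another eigenvalue with probability $O(d^3\mathfrak g/\ell)=O(N^{5\xi}L^{-2})$. Sum over intervals and labels. The window contains $O(L)$ eigenvalues in expectation, so (S13) follows.

### Step 8. Rotating a window: proof of Lemma 6

Extend $O$ by the identity outside $I$. Let $U_I$ consist of the columns $\mathbf u_a$, $a\in I$, and set
$$S=1+U_I\big(O\Lambda_I^{1/2}O^\top\Lambda_I^{-1/2}-1\big)U_I^\top .$$
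By rigidity, $\|S-1\|\prec L/N$. Multiply every observation by $S$. This is the map
$$(U,\Lambda,V,\tilde Y)\mapsto(UO,\Lambda,VO,S\tilde Y). \tag{S14}$$
It replaces $U_I$ by $U_IO$ and $\tilde W$ by $S\tilde WS^\top$.

*The law barely changes.* Let $d_a=\mathbb E[\mathcal D_{aa}\mid\Lambda]$. By sign symmetry, the off-diagonal entries of $\mathcal D$ have conditional mean zero. By (S12), the relative entropy of the conditional law of $(UO,VO)$ with respect to that of $(U,V)$ is therefore
$$\frac N2\sum_a d_a\,(O\Lambda O^\top-\Lambda)_{aa}. \tag{S15}$$
This formula holds for every orthogonal matrix, and relative entropy is nonnegative. Applying it to transpositions shows that $d_a$ is nondecreasing in $a$.

Consider the two blocks of $\lfloor\sqrt N\rfloor$ indices just before and just after $I$. By (S10) and the Lipschitz continuity of $M$, the average of $\mathcal D_{aa}$ over either block is
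$$\frac{\operatorname{Im}\tau[C^{-1}M(E_i)]}{\operatorname{Im}\tau[M(E_i)]}+O_\prec(N^{-1/2}).$$
Since $\mathcal D$ is bounded, the averages of $d_a$ satisfy the same estimate. By monotonicity, $d_a$ varies by $O_\prec(N^{-1/2})$ on $I$.

The matrix $O\Lambda O^\top-\Lambda$ is traceless, supported on $I\times I$, and has norm $O_\prec(L/N)$. So (S15) is $O_\prec(L^2N^{-1/2})$.

Given $(U,\Lambda,V)$, the Gaussian matrices $S\tilde Y$ and $\tilde Y$ have relative entropy $O(\tilde T\|S-1\|_2^2)=O_\prec(L^3/N)$. Since $L^{10}\lesssim N$, Pinsker's inequality shows that (S14) changes the law by $O_\prec(1/L)$ in total variation.

*The eigenvectors of $\tilde W$ barely move.* Discard the small-gap event of (S13) for $\tilde W$. Write $(S^\top S)^{-1}=1+U_I\Theta U_I^\top$, where $\|\Theta\|\prec L/N$. Let $\mathbf r_l=U_I^\top\tilde{\mathbf u}_l$. Then $\sum_l\mathbf r_l\mathbf r_l^\top=1$, and (8) gives $|\mathbf r_l|^2\prec L/K$ for $\tilde\lambda_l$ near the bulk.

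Fix $k\in\tilde I$. For $|x-\tilde\lambda_k|\le\mathfrak g/2$, split the following sum at distance $L^3/N$ from $x$:
$$\|\Theta\|\,\Big\|\sum_{l\ne k}\frac{\mathbf r_l\mathbf r_l^\top}{\tilde\lambda_l-x}\Big\|\prec\frac LN\Big(\frac N{L^3}+L^3\,\frac{L}{K\mathfrak g}\Big)\lesssim L^{-2}. \tag{S16}$$
If $|x-\tilde\lambda_k|=\mathfrak g/2$, the term $l=k$ may be included.

For $s\in[0,1]$, consider the symmetric definite eigenproblem $\tilde W\mathbf v=x(1+sU_I\Theta U_I^\top)\mathbf v$. With $\mathbf v=\sum c_l\tilde{\mathbf u}_l$ and $\mathbf p=U_I^\top\mathbf v$, it reads
$$(\tilde\lambda_l-x)c_l=sx\,\mathbf r_l^\top\Theta\mathbf p,\qquad \mathbf p=\sum_lc_l\mathbf r_l. \tag{S17}$$
At $x=\tilde\lambda_k\pm\mathfrak g/2$, Eq. (S16) forces $\mathbf p=0$ and then $\mathbf v=0$. By continuity in $s$, the $k$-th eigenvalue stays within $\mathfrak g/2$ of $\tilde\lambda_k$.

At $s=1$ its eigenvector is $\mathbf v=S^\top\tilde{\mathbf u}_k'$, where $\tilde{\mathbf u}_k'$ is the $k$-th unit eigenvector of $S\tilde WS^\top$. Eqs. (S16) and (S17) give
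$$\mathbf p=c_k\mathbf r_k+O_\prec(L^{-2})|\mathbf p|,\qquad \sum_{l\ne k}c_l^2\lesssim\frac{\|\Theta\|^2|\mathbf p|^2}{\mathfrak g^2}\prec\frac{L^7}K\le L^{-3}.$$
Choose the sign of $\tilde{\mathbf u}'_k$ so that $c_k>0$. Given the data, these signs are again independent and uniform. Since $|\mathbf v|=1+O_\prec(L/N)$, we have $c_k=1+O_\prec(L^{-3})$. Also $U_I^\top\tilde{\mathbf u}_k'=(1+O_\prec(L/N))\mathbf p$, because $S-1$ acts only on the range of $U_I$. Therefore
$$|U_I^\top\tilde{\mathbf u}_k'-\mathbf r_k|\prec L^{-2}|\mathbf r_k| .$$

The overlap block $Q'$ of the transformed data thus satisfies
$$\|Q'-O^\top Q\|_2\prec L^{-2}\|Q\|_2\prec1/L$$
outside an event of probability $O_\prec(1/L)$. The laws of $Q'$ and $Q$ are within $O_\prec(1/L)$ in total variation. This proves Lemma 6. ∎
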